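\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\title[Sharp coupling thresholds for delayed Kuramoto oscillators]{Sharp worst-case coupling thresholds for Kuramoto oscillators with pair-dependent time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{maintheorem}{Theorem}

\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ksc}{\kappa_{\rm sc}}
\newcommand{\kall}{\kappa_{\rm all}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
We determine, up to constants, the coupling strength that guarantees frequency synchronization of $N$ Kuramoto oscillators with pair-dependent nonnegative time delays on every unweighted strongly connected digraph. Here $N$ is large and the initial data lie in an arc of fixed length between $\pi/2$ and $\pi$. Without delays, the required coupling per link is of order $\lfloor N/2\rfloor!$ times the spread of the natural frequencies. As the admissible delay grows, it climbs an explicit staircase of factorials up to $N!$ times the size of the natural frequencies. In particular, any fixed positive bound on the delays asymptotically doubles the logarithm of the threshold, while a delay common to all links does not. We also find the order of the smallest delay that can desynchronize identical oscillators, which is factorially small. In the all-to-all case, long pair-dependent delays raise the threshold by a factor of order $N^2$.
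\end{abstract}

\maketitle

\section{Introduction}

The Kuramoto model \cite{Ku84} describes a competition between the differences of natural frequencies, which drive oscillators apart, and a coupling that pulls them together. On a directed network with time delays, the available synchronization theorems typically ask for a strong coupling and short delays, with constants that deteriorate very quickly with the size of the network. In this paper we determine how much of this deterioration is caused by the dynamics itself.

We work with the model of Carty, Choi, Cicolani and Pignotti \cite{CCCP24}. Let $\mathcal G$ be a strongly connected digraph without loops on the vertices $1,\dots,N$, and let $\cN_i$ be the set of vertices from which $i$ receives a signal. The phases $\theta_i(t)\in\mathbb R$ solve
\begin{equation}\label{main}
\dot\theta_i(t)=\Omega_i+K\sum_{j\in\cN_i}\sin\big(\theta_j(t-\tau_{ij})-\theta_i(t)\big),\qquad K:=\frac{\kappa}{N-1},\qquad t>0,
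\end{equation}
where $\kappa>0$ is the coupling strength and $\tau_{ij}\ge0$ is the delay on the arc from $j$ to $i$. Delays are allowed to vanish (see Remark \ref{rmk_pos} for positive ones). We write $\tau$ for the largest delay, prescribe continuous initial data on $[-\tau,0]$, and set
\[
D(\Omega):=\max_{i,j}|\Omega_i-\Omega_j|,\quad D_\theta(0):=\max_{i,j}\max_{s,t\in[-\tau,0]}|\theta_i(s)-\theta_j(t)|,\quad d_\omega(t):=\max_{i,j}|\dot\theta_i(t)-\dot\theta_j(t)|.
\]
A solution \emph{synchronizes} if $d_\omega(t)\to0$ as $t\to\infty$.

In \cite{CCCP24}, synchronization is proved for $D_\theta(0)<\pi$ under hypotheses which require
\begin{equation}\label{old}
K>\frac2\pi\,c\,D(\Omega)\quad\mbox{and}\quad \big(\max_i|\Omega_i|+\kappa\big)\tau<\frac1{(N-1)c},\quad\mbox{where}\quad c\ge\Big(\frac{2\pi}{\pi-D_\theta(0)}\Big)^{N-1}\frac{(2N)!}{(N+1)!}.
\end{equation}
Thus $c\ge N^{(1+o(1))N}$. To measure how far such conditions can be relaxed, we introduce the worst-case thresholds.

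\begin{definition}\label{def_thr}
Let $0\le\Theta<\pi$, $R>0$, $0\le D\le2R$ and $T\ge0$. A choice of a strongly connected digraph on $N$ vertices, natural frequencies, delays and initial data is an admissible configuration if
\[
\max_i|\Omega_i|\le R,\qquad D(\Omega)\le D,\qquad \tau\le T,\qquad D_\theta(0)\le\Theta.
\]
We denote by $\ksc$ the supremum of all $\kappa>0$ for which some admissible configuration does not synchronize, with $\sup\emptyset=0$. We define $\kall$ in the same way, allowing only the all-to-all digraph.
\end{definition}

Throughout the paper we use the notation
\[
n:=\lfloor N/2\rfloor,\qquad a(x):=\min\{a\in\mathbb Z_{\ge0}:\ a!\,x\ge1\},\qquad
\ell_N:=\begin{cases}1&\mbox{if $N$ is even},\\ a(1/N)&\mbox{if $N$ is odd},\end{cases}
\]
so that $\ell_N\sim\log N/\log\log N$ for odd $N$, and
\[
G_N(x):=\begin{cases}0&\mbox{if } x<1/(\ell_N\,n!),\\ (N-a(x))!&\mbox{if } x\ge1/(\ell_N\,n!).\end{cases}
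\]
For $N\ge4$ we have $\ell_N\le n+1$, and hence
\begin{equation}\label{a_range}
a(x)\le N-n\quad\mbox{whenever}\quad G_N(x)>0.
\end{equation}
The function $G_N$ is a staircase. It jumps from $0$ to $n!$ at $x=1/(\ell_Nn!)$ and reaches its final value $N!$ at $x=1$.

\begin{maintheorem}\label{thm_main}
Let $\pi/2<\Theta<\pi$. There are constants $C$ and $N_0$, depending only on $\Theta$, such that the following estimates hold for all $N\ge N_0$, $R>0$, $0\le D\le 2R$ and $T\ge0$.
\begin{itemize}
\item[(i)] (strongly connected case)
\[
\frac1C\Big[n!\,D+R\,G_N(RT/C)\Big]\le\frac{\ksc}{N-1}\le C\Big[n!\,D+R\,G_N(CRT)\Big].
\]
\item[(ii)] (all-to-all connected case)
\[
\frac1C\Big[D+N^2R\,\mathbf 1_{\{RT\ge C\}}\Big]\le\kall\le C\Big[D+N^2R\,\mathbf 1_{\{RT\ge 1/C\}}\Big].
\]
\end{itemize}
\end{maintheorem}

Let us compare this with \eqref{old}. In the coupling condition, $c$ can be lowered to a multiple of $n!=N^{(1/2+o(1))N}$, and no further. The restriction on $\kappa\tau$ can be dropped. A factorial restriction on $R\tau$, however, is real: identical oscillators ($D=0$) synchronize for every $\kappa>0$ if $RT<1/(C\ell_Nn!)$, but once $RT\ge C/(\ell_Nn!)$ they may fail to do so at a coupling $K$ of order $n!\,R$.

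The theorem also shows a cost that is specific to pair-dependent delays. For fixed $D,R>0$ and $N\to\infty$,
\[
\ksc=N^{(1/2+o(1))N}\quad\mbox{if }T=0,\qquad\qquad \ksc=N^{(1+o(1))N}\quad\mbox{for every fixed }T>0.
\]
On this scale, an arbitrarily small allowance for delays squares the threshold. If all arcs carry the same delay, then $K\ge C\,n!\,R$ suffices however long that delay is (Theorem \ref{thm_up}). Even on the all-to-all digraph, two delayed arcs are enough to produce the factor $N^2$ (Theorem \ref{thm_hopf}).

The upper bounds hold for all $N\ge4$ and $0\le\Theta<\pi$, with $C=150/(\pi-\Theta)$. We do not know whether this dependence on $\Theta$ is optimal. The assumption $\Theta>\pi/2$ is used only for the lower bounds in the regime where $RT$ exceeds a constant. For shorter delays, our examples start from the perfectly synchronized data $\theta_i\equiv0$.

We now turn to earlier work. For all-to-all coupling without delay, the threshold is of order $D$; see \cite{DB11}. A single small delay is treated in \cite{CP21} for all-to-all coupling, and in \cite{DHK20} for digraphs and data in a quarter circle. Sufficient conditions for heterogeneous delays are given in \cite{PJM10,SPMA12}. For half-circle data on general digraphs, the closest results are \cite{CCCP24} and the undelayed result of Zhang and Zhu \cite{ZZ23}, which contains a constant of the same size as $c$. We are not aware of earlier lower bounds of factorial size for this problem.

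Several ingredients of our proofs are borrowed. Ordering the phases and following an arc across each cut is the idea behind \cite{HLZ20,ZZ23}. We apply it to a phase-locked state instead of a moving solution, starting from both ends and choosing where the two estimates meet. Our examples are built from variants of the digraphs on which random walks have the most unbalanced stationary distributions; see Aksoy, Chung and Peng \cite{ACP16}. They exploit the fact that delays lower the collective frequency, observed in \cite{NSK91} and recently analyzed for linear diffusive coupling in \cite{JLS26}.

Section \ref{sec_up} contains the upper bounds. In Section \ref{sec_short} we construct non-synchronizing solutions for short delays. In Section \ref{sec_long} we treat long delays, including the all-to-all case, and complete the proof of Theorem \ref{thm_main}. Section \ref{sec_ten} gives an explicit example with ten oscillators.

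\section{Upper bounds on the coupling threshold}\label{sec_up}

In this section we fix an admissible configuration. For $\varphi\in\mathbb R^N$ and $\omega\in\mathbb R$, set
\[
z_{ij}:=\varphi_i-\varphi_j+\omega\tau_{ij},\qquad W:=\operatorname{diam}\Big(\{\varphi_i: 1\le i\le N\}\cup\{\varphi_j-\omega\tau_{ij}: 1\le i\le N,\ j\in\cN_i\}\Big).
\]
We call $W$ the \emph{width} of $(\varphi,\omega)$. Note that $|z_{ij}|\le W$ on every arc. The pair $(\varphi,\omega)$ is a \emph{locked state} if $\varphi_i+\omega t$ solves \eqref{main}, that is, if $\Omega_i-\omega=K\sum_{j\in\cN_i}\sin z_{ij}$ for all $i$.

We first show that a narrow locked state attracts all admissible data. After a change of variables, this is the usual contraction argument for delayed consensus (cf. \cite{Mo04,PJM10,CCCP24}).

\begin{lemma}\label{lem_attr}
If there is a locked state with $\Theta+3W<\pi$, then $d_\omega(t)\to0$ exponentially fast.
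\end{lemma}

\begin{proof}
Put $y_i(t):=\theta_i(t)-\varphi_i-\omega t$ and $x_{ij}(t):=y_j(t-\tau_{ij})-y_i(t)$. Then
\[
\dot y_i=K\sum_{j\in\cN_i}\big(\sin(x_{ij}-z_{ij})+\sin z_{ij}\big)=K\sum_{j\in\cN_i}b_{ij}x_{ij},\qquad b_{ij}:=\frac{2\sin(x_{ij}/2)}{x_{ij}}\cos\Big(\frac{x_{ij}}2-z_{ij}\Big).
\]
Choose $L$ with $\Theta+W<L<\pi-2W$. If $|x_{ij}|\le L$, then $b_0\le b_{ij}\le1$, where $b_0:=\frac2\pi\cos(L/2+W)>0$.

The only initial values entering the equations are $y_j(s)$ with $s\in[-\tau_{ij},0]$ and $j\in\cN_i$. By the definition of $W$, they lie in a closed interval $I$ of length at most $\Theta+W$. As long as all $b_{ij}$ are nonnegative, the $y_i$ stay in $I$. Indeed, for any $\epsilon>0$, at the first time when some $y_i$ reached $\max I+\epsilon(1+t)$ we would have both $\dot y_i\ge\epsilon$ and $\dot y_i\le0$, and the lower endpoint is treated in the same way. By continuity, $|x_{ij}|<L$ for all time.

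Now let $t_0\ge\tau$, and let $[y_-,y_+]$ be the smallest interval containing all values of all $y_i$ on $[t_0-\tau,t_0]$. By the same argument it contains all later values. By symmetry, we may assume $y_1(t_0)\le(y_-+y_+)/2$. The functions $u_i:=y_+-y_i\ge0$ satisfy
\[
\dot u_i(t)\ge-\kappa u_i(t)+Kb_0\,u_j(t-\tau_{ij}),\qquad j\in\cN_i,\quad t> t_0.
\]
Let $\rho:=\min\{1,Kb_0\}$. If a signal can travel from $1$ to $i$ along $k$ arcs, then induction on $k$ and integration over a time interval of length one give
\[
u_i(t)\ge\tfrac12\rho^ke^{-\kappa(t-t_0)}(y_+-y_-)\quad\mbox{for}\quad t\ge t_0+k(\tau+1).
\]
Hence, replacing $t_0$ by $t_0+N(\tau+1)$ multiplies $y_+-y_-$ by at most $1-\frac12\rho^Ne^{-\kappa N(\tau+1)}$. Therefore the $x_{ij}$, and with them the $\dot y_i$, decay exponentially.
\end{proof}

To construct a narrow locked state, let $\Phi$ be the $C^1$ function with $\Phi(x)=\sin x$ for $|x|\le\pi/3$ and $\Phi'(x)=1/2$ for $|x|\ge\pi/3$. It is odd, it satisfies $1/2\le\Phi'\le1$, and it is concave, hence subadditive, on $[0,\infty)$. Consider the system
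\begin{equation}\label{static}
\frac{\Omega_i-\omega}K=\sum_{j\in\cN_i}\Phi(z_{ij}),\qquad i=1,\dots,N.
\end{equation}
Any solution of width at most $\pi/3$ is a locked state.

\begin{lemma}\label{lem_ex}
The system \eqref{static} has a solution $(\varphi,\omega)$.
\end{lemma}

\begin{proof}
Given weights $w_{ij}\in[1/2,1]$ on the arcs, consider the linear system
\[
\omega+K\sum_{j\in\cN_i}w_{ij}z_{ij}=\Omega_i\quad(1\le i\le N),\qquad\sum_i\varphi_i=0.
\]
If all $\Omega_i$ vanish, the equations at a largest and at a smallest $\varphi_i$ give $\omega\le0$ and $\omega\ge0$. Then $\varphi$ is constant by strong connectivity, so $\varphi=0$. Thus the linear system always has a unique solution, which depends continuously on the weights. By Brouwer's theorem, the map $(w_{ij})\mapsto(\Phi(z_{ij})/z_{ij})$, with value $1$ where $z_{ij}=0$, has a fixed point. This gives a solution of \eqref{static}.
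\end{proof}

Fix such a solution. Changing the signs of $\Omega,\varphi,\omega$ and relabeling if necessary, we assume $\omega\ge0$ and $\varphi_1\ge\dots\ge\varphi_N$. The first equation of \eqref{static} gives $\omega\le\Omega_1$. We set
\[
\alpha:=\omega\tau,\qquad \delta:=\frac DK,\qquad d:=\frac{\max_i\Omega_i-\omega}K,\qquad q:=\#\{j<N:\ \varphi_j-\varphi_N\le\alpha\}.
\]
In the last equation of \eqref{static}, at most $q$ terms are positive and each is at most $\alpha$. Consequently,
\begin{equation}\label{basic}
0\le\alpha\le RT,\qquad 0\le d\le\min\Big\{\frac RK,\ \delta+q\alpha\Big\},\qquad -\delta\le\frac{\Omega_i-\omega}K\le d.
\end{equation}

\begin{lemma}\label{lem_width}
We have $\Phi(W)\le2\,N!\,d$. Moreover, for every $0\le k\le N-1$,
\begin{equation}\label{width}
\Phi(W)\le2\,(N-1-k)!\,d+5\max\Big\{1,\frac{k!}{q!}\Big\}(\alpha+\delta).
\end{equation}
\end{lemma}

\begin{proof}
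\textbf{Step I} (from the top). Let $u_k:=\Phi(\varphi_1-\varphi_k)$ for $k\le N$, and $u_{N+1}:=\Phi(W)$. In the $i$-th equation of \eqref{static}, the terms with $j>i$ are nonnegative and those with $j<i$ are at least $-u_i$. So each term is at most $d+(i-1)u_i$, and subadditivity gives
\[
\Phi(\varphi_1-\varphi_j+\omega\tau_{ij})\le u_i+\Phi(\max\{z_{ij},0\})\le d+i\,u_i,\qquad j\in\cN_i.
\]
For $k<N$, we apply this to an arc with $i\le k<j$, which exists by strong connectivity. For $k=N$, we apply it to an arc with $\varphi_1-\varphi_j+\omega\tau_{ij}=W$. In both cases we obtain $u_{k+1}\le d+ku_k$. Dividing by $k!$ and using $u_1=0$, we find
\begin{equation}\label{top}
u_{k+1}\le(e-1)\,k!\,d,\qquad0\le k\le N.
\end{equation}
The case $k=N$ gives the first assertion.

\medskip
\textbf{Step II} (from the bottom). Let $y_k:=\varphi_{N+1-k}-\varphi_N$ and $w_k:=\Phi(y_k)$. We claim that
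\begin{equation}\label{rec}
w_{k+1}\le k(w_k+\alpha)+\delta,\qquad1\le k\le N-1.
\end{equation}
This is clear if $y_{k+1}\le y_k+\alpha$, so suppose that $y_{k+1}>y_k+\alpha$. Choose a vertex $i>N-k$ that receives a signal from some vertex in $\{1,\dots,N-k\}$. In the $i$-th equation, every term with $j\le N-k$ is at most $-\Phi(y_{k+1}-y_k-\alpha)<0$. There are at most $k-1$ other terms, and each is at most $w_k+\alpha$. By \eqref{basic},
\[
\Phi(y_{k+1}-y_k-\alpha)\le\delta+(k-1)(w_k+\alpha),
\]
and \eqref{rec} follows by subadditivity.

By the definition of $q$, we have $w_{k+1}\le\alpha$ for $k\le q$. For $k>q$, dividing \eqref{rec} by $k!$ and summing gives
\[
\frac{w_{k+1}}{k!}\le\frac{w_{q+1}}{q!}+(\alpha+\delta)\sum_{i\ge q}\frac1{i!}\le\frac{(1+e)(\alpha+\delta)}{q!}.
\]
Finally, $W\le\varphi_1-\varphi_N+\alpha$ implies $\Phi(W)\le u_{N-k}+w_{k+1}+\alpha$. Together with \eqref{top}, this proves \eqref{width}.
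\end{proof}

\begin{theorem}\label{thm_up}
Let $N\ge4$, $0\le\Theta<\pi$, $\kappa>0$ and $C_1:=150/(\pi-\Theta)$. An admissible configuration synchronizes exponentially fast in each of the following cases:
\begin{itemize}
\item[(a)] $K\ge C_1\big[n!\,D+R\,G_N(C_1RT)\big]$;
\item[(b)] all arcs have the same delay and $K\ge C_1\,n!\,R$;
\item[(c)] the digraph is all-to-all and $\kappa\ge C_1\big[D+N^2R\,\mathbf 1_{\{C_1RT\ge1\}}\big]$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\e:=1/C_1$. It is enough to prove $\Phi(W)\le22\e$. Indeed, then $W\le44\e<(\pi-\Theta)/3$, so $(\varphi,\omega)$ is a locked state and Lemma \ref{lem_attr} applies.

\medskip
\textbf{Case (a).} Suppose first that $G_N(C_1RT)=0$. Then $\ell_N\,n!\,\alpha\le\e$ and $n!\,\delta\le\e$. We use \eqref{width} with $d\le\delta+q\alpha$, noting that $q\le2n$. If $N$ is even, the choice $k=n$ gives
\[
\Phi(W)\le2(n-1)!\,(\delta+2n\alpha)+5\,n!\,(\alpha+\delta)\le16\e.
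\]
If $N$ is odd and $q>\ell_N$, then $q!\ge N\ge n+1$, and the choice $k=n+1$ gives the same bound. If $N$ is odd and $q\le\ell_N$, the choice $k=n$ gives
\[
\Phi(W)\le2\,n!\,(\delta+\ell_N\alpha)+5\,n!\,(\alpha+\delta)\le14\e.
\]

Now suppose that $G_N(C_1RT)>0$, and let $a:=a(C_1RT)$, so that $(N-a)!\,R/K\le\e$. If $a=0$, then $\Phi(W)\le2\,N!\,d\le2\e$. If $a\ge1$, then $(a-1)!\,RT<\e$, and $a-1\le N-a$ by \eqref{a_range}. The choice $k=a-1$ gives
\[
\Phi(W)\le2(N-a)!\,\frac RK+5(a-1)!\Big(RT+\frac{2R}K\Big)\le17\e.
\]

\medskip
\textbf{Case (b).} Every term in the first equation of \eqref{static} is now at least $\Phi(\alpha)\ge\alpha/2$, so $\alpha\le2R/K$. Since also $\delta\le 2R/K$, the choice $k=n$ gives $\Phi(W)\le22\,n!\,R/K\le22\e$.

\medskip
\textbf{Case (c).} Subtracting the last equation of \eqref{static} from the first, we get
\[
\delta\ge\sum_{j=1}^N\big(\Phi(\varphi_1-\varphi_j)+\Phi(\varphi_j-\varphi_N)\big)-N\alpha\ge N\Phi(\varphi_1-\varphi_N)-N\alpha.
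\]
Thus $\Phi(W)\le D/\kappa+2\alpha$. Adding all the equations, and using $z_{ij}+z_{ji}=\omega(\tau_{ij}+\tau_{ji})\ge0$, we get
\[
\frac{NR}K\ge\sum_{i<j}\big(\Phi(z_{ij})-\Phi(-z_{ji})\big)\ge\frac12\sum_{i<j}\omega(\tau_{ij}+\tau_{ji})\ge\frac\alpha2.
\]
Hence $\alpha\le\min\{RT,\,2N^2R/\kappa\}\le2\e$, and $\Phi(W)\le5\e$.
\end{proof}

\section{Failure of synchronization: short delays}\label{sec_short}

Our examples are made of blocks whose core barely responds to a force applied at the last vertex. For $1\le m<p$, let $\cH(p,m)$ be the strongly connected digraph on $\{1,\dots,p\}$ with
\[
\cN_i=\big\{j\le p:\ j\le\max\{i,m\}+1,\ j\ne i\big\}.
\]
We call $\{1,\dots,m\}$ its \emph{core}. A core vertex receives signals from the other core vertices and from $m+1$. Any other vertex receives signals from all earlier vertices and from the next one, if there is one. In particular, $\cH(p,p-1)$ is the all-to-all digraph.

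Give all vertices of the block the same natural frequency $\Omega$, and fix an integer $0\le\mu<m$. Each vertex receives exactly $\mu$ of its signals from the core with delay $\tau$, and all its other signals without delay. We add a forcing term $-Kf(t)$ to the equation of vertex $p$.

The core vertices satisfy the same equation when their phases coincide. We consider solutions with $\theta_1=\dots=\theta_m=:\psi$, and set
\[
x(t):=\psi(t)-\psi(t-\tau),\qquad g_k:=\theta_k-\theta_{k+1},\quad f_k:=\sin g_k\quad(m\le k<p),\qquad f_p:=f.
\]
With $\zeta_{lk}:=\theta_l-\theta_k-x\mathbf 1_{\{l\le\mu\}}$, the equations read $\dot\theta_k=\Omega+K\sum_{l<k}\sin\zeta_{lk}-Kf_k$ for $m\le k\le p$. Therefore
\begin{align}
\dot\psi&=\Omega-K\mu\sin x-K\sin g_m,\label{core}\\
\dot g_k&=K(f_{k+1}-F_k),\qquad F_k:=2\sin g_k+\sum_{l<k}\big(\sin(\zeta_{lk}+g_k)-\sin\zeta_{lk}\big),\qquad m\le k<p.\label{gaps}
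\end{align}
By the mean value theorem, $F_k=\Gamma_kg_k$, where $\Gamma_k$ is a sum of $k+1$ cosines. The arguments of $k+1-\mu$ of them are bounded in modulus by $|g_m|+\dots+|g_k|$. The other $\mu$ arguments are bounded by this sum plus $|x|$.

\begin{lemma}\label{lem_block}
Let $M\ge1$, $|f|\le M$, $p\ge12M^2$, $4\le m<p$ and $0\le\mu\le m/4$. Define
\[
\cQ:=\{g:\ |g_k|\le h_k\mbox{ for }m\le k<p\},\qquad h_k:=\frac{5M}p\,2^{k-p}.
\]
\begin{itemize}
\item[(i)] If $g\in\cQ$ and $|g_k|=h_k$, then $g_k(f_{k+1}-F_k)<0$, whatever the value of $x$. In particular, a solution with $g(0)=0$ stays in $\cQ$.
\item[(ii)] Suppose that a solution stays in $\cQ$ and $\dot g(t)\to0$. If $\mu=0$, or if $|x(t)|\le1/p$ for all large $t$, then
\[
\limsup_{t\to\infty}|g_m(t)|\le5M\,\frac{m!}{p!}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In $\cQ$ we have $\sum_k|g_k|<5M/p\le5/12$, and $\cos(5/12)>0.9$. Since $\mu\le k/4$,
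\[
\Gamma_k\ge0.9(k+1-\mu)-\mu\ge0.425\,k+0.9.
\]
For $k<p-1$, this gives $\Gamma_kh_k>2h_k=h_{k+1}\ge|f_{k+1}|$. For $k=p-1$, it gives $\Gamma_kh_k>0.4\,p\,h_{p-1}=M\ge|f_p|$. This proves (i).

Under the assumptions of (ii), $\Gamma_k\ge(k+1)\cos(6M/p)$ for large $t$. Hence \eqref{gaps} yields
\[
(k+1)\cos(6M/p)\limsup_{t\to\infty}|g_k|\le\limsup_{t\to\infty}|f_{k+1}|.
\]
Iterating from $k=m$ to $k=p-1$, we obtain $\limsup|g_m|\le M\cos(6M/p)^{-p}\,m!/p!$. The function $-y^{-2}\log\cos y$ is increasing on $(0,\pi/2)$, and $6M/p\le1/2$. Thus
\[
\cos(6M/p)^{-p}\le\cos(1/2)^{-144M^2/p}\le\cos(1/2)^{-12}<5.\qedhere
\]
\end{proof}

We now join two blocks. Their cores prefer different frequencies, either because their natural frequencies differ or because delays slow one of them down.

\begin{theorem}\label{thm_short}
Let $N\ge24$ and $D,R>0$. In each case below there are a strongly connected digraph on $N$ vertices, natural frequencies and delays as described, such that the solution of \eqref{main} with initial data $\theta_i\equiv0$ fails to synchronize for every $K$ in the given range.
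\begin{itemize}
\item[(a)] $\Omega_i\in\{-D/2,D/2\}$, $\tau=0$, and $0<K\le n!\,D/250$.
\item[(b)] $\Omega_i=R$ for all $i$, $R\tau=1000/a!$ for a given integer $a\in[12,n]$, and $0<K\le(N-a)!\,R/250$.
\item[(c)] $N$ is odd, $\Omega_i=R$ for all $i$, $R\tau=5000/(\ell_N\,n!)$, and $0<K\le n!\,R/250$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a block $A=\cH(N-p,4)$ without delays and a block $B=\cH(p,m)$ with parameter $\mu$, where
\[
(p,m,\mu)=\begin{cases}(n,\ 4,\ 0)&\mbox{in case (a)},\\ (a,\ 4,\ 1)&\mbox{in case (b)},\\ \big(n+1,\ \ell_N-1,\ \lfloor(\ell_N-1)/4\rfloor\big)&\mbox{in case (c)}.\end{cases}
\]
Both blocks have at least $12$ vertices, and in case (c) we have $5\le\ell_N\le n+1$. Let the last vertex of each block also receive an undelayed signal from the first vertex of the other block. The resulting digraph is strongly connected. In case (a), we give $A$ the natural frequency $D/2$ and $B$ the natural frequency $-D/2$.

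By uniqueness, the phases in each core coincide for all time. So each block obeys \eqref{core}--\eqref{gaps} with $|f|\le1$, and by Lemma \ref{lem_block}\,(i) its gaps stay in the corresponding box. Suppose that $d_\omega(t)\to0$. Then $\dot g\to0$ in both blocks and $\dot\psi^A-\dot\psi^B\to0$. By Lemma \ref{lem_block}\,(ii),
\begin{equation}\label{gA}
\limsup_{t\to\infty}|g_4^A|\le\frac{120}{(N-p)!}.
\end{equation}
In case (a) we likewise have $\limsup|g_4^B|\le120/n!$. Then \eqref{core} gives $D\le240K/n!$, a contradiction.

In cases (b) and (c), \eqref{core} and \eqref{gA} give $\limsup|\dot\psi^A-R|\le0.48R$. Hence $R/2\le\dot\psi^B\le2R$ for large $t$, and the lag $x$ of block $B$ eventually satisfies
\[
\frac{R\tau}2\le x(t)\le2R\tau\le\frac1p.
\]
Thus Lemma \ref{lem_block}\,(ii) applies to $B$, and $\sin x\ge R\tau/4$. Subtracting the two core equations gives
\[
\mu\sin x=\frac{\dot\psi^A-\dot\psi^B}K+\sin g_4^A-\sin g_m^B.
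\]
Letting $t\to\infty$, we arrive at
\begin{equation}\label{contra}
\frac{\mu R\tau}4\le\frac{120}{(N-p)!}+\frac{5\,m!}{p!}.
\end{equation}
In case (b), the left-hand side equals $250/a!$ and the right-hand side is at most $240/a!$. In case (c), we have $\mu\ge\ell_N/8$, and $m!<N<2(n+1)$ by the definition of $\ell_N$. So the left-hand side exceeds $150/n!$ and the right-hand side is at most $130/n!$. In both cases \eqref{contra} is false.
\end{proof}

\begin{remark}\label{rmk_pos}
These examples persist if all delays are required to be positive, as in \cite{CCCP24}. Fix $K$ and replace every zero delay by the same small $\epsilon>0$. The phases in each core still coincide. Since the solution is Lipschitz uniformly in $\epsilon$, the right-hand sides of \eqref{core}--\eqref{gaps} change by $O(\epsilon)$, uniformly in time. The inequality in Lemma \ref{lem_block}\,(i) holds with a uniform margin, and the bound in (ii) changes by $O(\epsilon)$. The contradictions above are strict, so they remain valid for small $\epsilon$.
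\end{remark}

\section{Failure of synchronization: long delays and the all-to-all connected case}\label{sec_long}

To reach the top of the staircase we must spend all $N$ vertices on one block, which leaves no second block to drift away. Instead, we delay two arcs entering the last vertex and make the whole block oscillate. The main result of this section covers the all-to-all digraph as the case $m=N-1$.

\begin{theorem}\label{thm_hopf}
Let $\pi/2<\Theta<\pi$. There are $C_2$ and $N_0$, depending only on $\Theta$, with the following property. For all $N\ge N_0$, $m\in\{4,N-1\}$ and $R>0$, there is a system \eqref{main} on $\cH(N,m)$ with a common natural frequency $\Omega$, exactly two nonzero delays, and
\[
|\Omega|\le R,\qquad R\tau\le C_2,\qquad K\ge\frac R{C_2}\,\frac{N!}{m!},
\]
which has a solution with $D_\theta(0)<\Theta$ whose phase differences are periodic and not all constant. This solution does not synchronize, although $\max_{i,j}|\theta_i(t)-\theta_j(t)|<20/N$ for all $t$.
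\end{theorem}

We use the Hopf bifurcation theorem for retarded equations \cite[Chapter 11, Theorem 1.1]{HVL93} in the following form. Consider an autonomous retarded functional differential equation whose right-hand side is smooth in the history and in a real parameter $r$, and which has an equilibrium independent of $r$. Suppose that at $r=r_*$:
\begin{itemize}
\item the linearization has a simple characteristic root $\ii\nu$ with $\nu>0$;
\item no $\ii k\nu$ with $k\in\mathbb Z\setminus\{\pm1\}$ is a characteristic root;
\item the continuation $\lambda(r)$ of the root $\ii\nu$ satisfies $\operatorname{Re}\lambda'(r_*)\ne0$.
\end{itemize}
Then there are nonconstant periodic solutions arbitrarily close to the equilibrium, at parameter values arbitrarily close to $r_*$. We make no claim about their stability.

\begin{proof}[Proof of Theorem \ref{thm_hopf}]
Fix $\sigma\in(0,1/2)$ with $(1+\sigma)\pi/2<\Theta$, and put
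\[
\tau_1:=1-\sigma,\qquad\tau_2:=1+\sigma,\qquad\alpha_j:=\frac\pi2\tau_j,\qquad b:=\sin\frac{\pi\sigma}2.
\]
Thus $\cos\alpha_1=b$ and $\cos\alpha_2=-b$. On $\cH(N,m)$, let $\tau_{N1}=\tau_1$ and $\tau_{N2}=\tau_2$, and let all other delays vanish. We proceed in four steps.

\medskip
\textbf{Step I} (reduction). For solutions on $\mathbb R$ with equal core phases, the system is \eqref{core}--\eqref{gaps} with $p=N$, $\mu=0$ and
\begin{equation}\label{force}
f=\sum_{j=1}^2\big(\sin S-\sin(S-x_j)\big),\qquad S:=\sum_{k=m}^{N-1}g_k,\qquad x_j(t):=\int_{t-\tau_j}^t\big(\Omega-K\sin g_m(s)\big)\,ds.
\end{equation}
Here $S=\psi-\theta_N$ and $x_j(t)=\psi(t)-\psi(t-\tau_j)$. Equations \eqref{gaps} and \eqref{force} form a closed smooth retarded equation for $g$. Conversely, any of its solutions on $\mathbb R$ yields a solution of \eqref{main} by integrating \eqref{core}.

Since $|f|\le4$, Lemma \ref{lem_block} applies with $M=4$ for $N\ge192$. Replace $x_j$ by the constant $\alpha_j$ in $f$. The vector field $(f_{k+1}-F_k)_k$ then does not depend on $K$ and points inward on each face of $\cQ$. By the Poincar\'e--Miranda theorem it has a zero $g^*\in\cQ$. The definition of $\cQ$ and Lemma \ref{lem_block}\,(ii) give
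\[
\sum_k|g_k^*|<\frac{20}N,\qquad|g_m^*|\le20\,\frac{m!}{N!}.
\]
For $r>0$, we choose
\begin{equation}\label{param}
K:=r\,\frac{N!}{m!},\qquad\Omega:=\frac\pi2+K\sin g_m^*,\qquad\mbox{so that}\quad K\ge rN,\quad|\Omega|\le\frac\pi2+20r.
\end{equation}
Then $x_j=\alpha_j$ when $g\equiv g^*$. Hence $g^*$ is an equilibrium for every $r$.

\medskip
\textbf{Step II} (the characteristic function). Let $S^*:=\sum_kg_k^*$ and $E_j(\lambda):=\int_0^{\tau_j}e^{-\lambda s}\,ds$. Substituting $e^{\lambda t}v$ into the linearization at $g^*$ gives
\begin{equation}\label{lin}
\frac\lambda Kv_k+\sum_{l=m}^k\partial_{g_l}F_k(g^*)\,v_l=c_{k+1}v_{k+1},\qquad m\le k<N,
\end{equation}
where $c_k:=\cos g_k^*$ for $k<N$, $c_N:=1$, and the variation $v_N$ of $f$ satisfies
\begin{equation}\label{closing}
v_N=\beta\sum_{l=m}^{N-1}v_l-Kc_m\sum_{j=1}^2\cos(S^*-\alpha_j)E_j(\lambda)\,v_m,\qquad \beta:=\sum_{j=1}^2\big(\cos S^*-\cos(S^*-\alpha_j)\big).
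\end{equation}
Set $v_m=1$ and define $v_{m+1},\dots,v_N$ by \eqref{lin}. These are polynomials in $\lambda/r$. The characteristic matrix is lower Hessenberg, and its superdiagonal entries are nonzero and independent of $\lambda$. Its determinant is therefore, up to a nonzero factor independent of $\lambda$, the difference of the two sides of \eqref{closing}. So the characteristic roots, with multiplicities, are the zeros of
\[
\Delta_N(\lambda,r):=P_N(\lambda/r)+r\,c_m\sum_{j=1}^2\cos(S^*-\alpha_j)E_j(\lambda),\qquad P_N(\lambda/r):=\frac{m!}{N!}\Big(v_N-\beta\sum_{l=m}^{N-1}v_l\Big).
\]

All phase differences at $g^*$ are $O(1/N)$. Hence, with absolute implied constants, $c_k=1+O(N^{-2})$,
\[
\partial_{g_k}F_k=k+1+O(kN^{-2}),\qquad\partial_{g_l}F_k=\sum_{i\le l}\big(\cos(\zeta_{ik}+g_k^*)-\cos\zeta_{ik}\big)=O(kN^{-2})\quad(m\le l<k).
\]
Let $\operatorname{Re}\lambda\ge-K$, so that $|k+1+\lambda/K|\ge k\ge4$. If $\sum_{l<k}|v_l|\le|v_k|$, then \eqref{lin} gives
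\[
v_{k+1}=\Big(k+1+\frac\lambda K\Big)\big(1+O(N^{-2})\big)v_k.
\]
For large $N$ this implies $|v_{k+1}|\ge2|v_k|\ge\sum_{l\le k}|v_l|$, so by induction the formula holds for all $m\le k<N$. In particular, $\sum_{l<N}|v_l|=O(|v_N|/N)$. Since $|\beta|\le4$, we obtain
\begin{equation}\label{prod}
P_N(\lambda/r)=\big(1+O(N^{-1})\big)\prod_{k=m+1}^N\Big(1+\frac\lambda{kK}\Big),\qquad\operatorname{Re}\lambda\ge-K.
\end{equation}
As $K\ge rN$, the polynomials $P_N$ tend to $1$ locally uniformly on $\mathbb C$. By Cauchy's estimates, $\Delta_N$ converges together with its first derivatives, locally uniformly on $\mathbb C\times(0,\infty)$ and for both choices of $m$, to
\[
\Delta(\lambda,r):=1-rb\int_{1-\sigma}^{1+\sigma}e^{-\lambda s}\,ds=1-2rb\,e^{-\lambda}\,\frac{\sinh(\sigma\lambda)}\lambda.
\]

\medskip
\textbf{Step III} (the Hopf point). Let $r_0:=\pi/(b\sin2\pi\sigma)>0$. At $(\lambda,r)=(2\pi\ii,r_0)$ we have
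\[
\Delta=0,\qquad\partial_r\Delta=-\frac1{r_0},\qquad\partial_\lambda\Delta=1-\sigma\coth(\sigma\lambda)+\frac1\lambda\in1+\ii\mathbb R.
\]
Thus $(2\pi,r_0)$ is a nondegenerate zero of the map $(\nu,r)\mapsto\Delta(\ii\nu,r)\in\mathbb C\simeq\mathbb R^2$. Consequently, for large $N$ there are $(\nu_N,r_N)\to(2\pi,r_0)$ with $\Delta_N(\ii\nu_N,r_N)=0$. By the convergence of the derivatives, this root is simple and $\lambda'(r_N)=-\partial_r\Delta_N/\partial_\lambda\Delta_N$ has positive real part.

It remains to exclude resonances. On the imaginary axis, the product in \eqref{prod} has modulus at least $1$, while $|E_j(\ii\nu)|\le2/|\nu|$. So $\Delta_N(\ii\nu,r_N)\ne0$ for all $|\nu|\ge10r_0$ once $N$ is large. This leaves a bounded set of integers $k\ne\pm1$, and for each of them
\[
\Delta_N(\ii k\nu_N,r_N)\to\Delta(2\pi\ii k,r_0)=\begin{cases}1-\dfrac{2\pi\sigma}{\sin2\pi\sigma}&\mbox{if }k=0,\\[3mm] 1-\dfrac{\sin2\pi k\sigma}{k\sin2\pi\sigma}&\mbox{if }|k|\ge2.\end{cases}
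\]
These limits are nonzero, because $\sin y<y$ and $|\sin ky|<|k|\sin y$ for $0<y<\pi$ and $|k|\ge2$.

\medskip
\textbf{Step IV} (conclusion). Fix a large $N$. The Hopf theorem provides nonconstant periodic solutions $g$ arbitrarily close to $g^*$, with $r\in[r_0/2,2r_0]$. Since $d_\omega\ge\max_k|\dot g_k|$, the corresponding solutions of \eqref{main} do not synchronize. As $g$ approaches $g^*$, the frequency $\dot\psi$ tends uniformly to $\pi/2$. We can therefore choose $g$ so that $\sum_k|g_k(t)|<20/N$ for all $t$ and
\[
D_\theta(0)\le(1+\sigma)\sup_t|\dot\psi(t)|+\frac{40}N<\Theta.
\]
By \eqref{param}, $|\Omega|\le R_0:=\pi/2+40r_0$. Finally, replacing $\theta(t)$ by $\theta(Rt/R_0)$ multiplies $\Omega$ and $K$ by $R/R_0$ and divides the delays by the same number. Since $r\ge r_0/2\ge1$ and $\tau_2\le3/2$, the theorem holds with $C_2:=2R_0$.
\end{proof}

We can now assemble the main result.

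\begin{proof}[Proof of Theorem \ref{thm_main}]
Since $G_N$ is nondecreasing, Theorem \ref{thm_up} gives the upper bounds for every $C\ge C_1$. For the lower bounds, it suffices to treat the two summands separately, with constants independent of $C$, and then to take $C$ large. We assume $N_0\ge24$ and $C\ge\max\{5000,\,12!\,C_2\}$.

For (i), Theorem \ref{thm_short}\,(a) gives $\ksc/(N-1)\ge n!\,D/250$. Suppose that $G_N(RT/C)>0$, and let $a:=a(RT/C)$, so that $RT\ge C/a!$. By \eqref{a_range} there are three possibilities.
\begin{itemize}
\item If $a<12$, then $RT\ge C_2$. Theorem \ref{thm_hopf} with $m=4$ gives $\ksc/(N-1)\ge N!\,R/(24C_2)$.
\item If $12\le a\le n$, then Theorem \ref{thm_short}\,(b) gives $\ksc/(N-1)\ge(N-a)!\,R/250$.
\item If $a=n+1$, then $N$ is odd and $N-a=n$. Since $RT\ge C/(\ell_Nn!)$, Theorem \ref{thm_short}\,(c) gives the same bound.
\end{itemize}

For (ii), we have $|\dot\theta_i-\Omega_i|\le\kappa$, so natural frequencies $\pm D/2$ show that $\kall\ge D/2$. If $RT\ge C$, then Theorem \ref{thm_hopf} with $m=N-1$ gives $\kall\ge N(N-1)R/C_2$.
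\end{proof}

\section{An example with ten oscillators}\label{sec_ten}

The obstruction of Section \ref{sec_short} is already strong for $N=10$, the size used in the simulations of \cite{CCCP24}. There, with $D(\Omega)\approx1.54$ and no delay, synchronization is observed at $\kappa=2$ on the all-to-all digraph and at $\kappa=8$ on the directed ring.

Join two copies $A$ and $B$ of $\cH(5,1)$ as in the proof of Theorem \ref{thm_short}. The adjacency matrix, with $\chi_{ij}=1$ when $j\in\cN_i$, is
\[
\chi=\begin{pmatrix}H&J\\ J&H\end{pmatrix},\qquad
H=\begin{pmatrix}0&1&0&0&0\\1&0&1&0&0\\1&1&0&1&0\\1&1&1&0&1\\1&1&1&1&0\end{pmatrix},
\]
where the only nonzero entry of $J$ is $J_{51}=1$. Take no delays, zero initial phases, and natural frequencies $D/2$ on $A$ and $-D/2$ on $B$. The numbers
\[
(h_1,h_2,h_3,h_4,h_5)=(0.0089,\ 0.0177,\ 0.053,\ 0.21,\ 1)
\]
satisfy $(k+1)h_k\cos(h_1+\dots+h_k)>h_{k+1}$ for $1\le k\le4$. As in Lemma \ref{lem_block}\,(i), the box $\{|g_k|\le h_k,\ 1\le k\le4\}$ is then invariant in each block. By \eqref{core}, for every $0<\kappa\le500D$ and all $t>0$,
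\[
\dot\psi^A(t)-\dot\psi^B(t)\ge D-2\cdot0.0089\cdot\frac\kappa9\ge\frac D{100}.
\]
With the frequency spread of those simulations, this network therefore fails to synchronize at every coupling strength up to $\kappa=750$.

\end{document}
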